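\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sph}{sph}

\begin{document}

\title{\bf\large Factorial Lower Bounds for Omnibus Tests of Uniformity\\ on Stiefel Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, lower bounds are derived for the sample size at which the uniformity test of Edelmann and Richards on the Stiefel manifold $V_{d,p}$ detects a preferred orientation of the frames. As $p\to\infty$, the test with exact or Monte Carlo critical values is shown to have trivial power if $n=o(\sqrt{p!})$, even when every frame is positively oriented. This holds uniformly in $d\ge p$ and in the $p\times p$ tuning matrix $\Lambda$, and it persists when the Gaussian kernel is replaced by any function of $\tr(\Lambda x'y)$. For testing $O(p)$ against $SO(p)$, the limiting power is obtained with exact constants. The best kernel of this form needs order $\sqrt{p!}$ observations. The best Gaussian kernel needs order $p^{1/4}\sqrt{p!}$, attained at $\Lambda=\frac12\sqrt p\,I_p$. By contrast, we construct a weight function for which the characteristic function test solves this problem with six observations. The main tool is an asymptotic formula, uniform in $A$, for the chi-squared divergence between the laws of $\tr(Ag)$ on $SO(p)$ and on $O(p)$.
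\end{abstract}

\section{Introduction}

A goodness-of-fit test is called omnibus if it is consistent against every fixed alternative. The property is especially attractive for data on manifolds of large dimension, where the form of a departure from the model is hard to anticipate. However, it gives no information about the number of observations that will be needed.

Edelmann and Richards \cite{ER} recently constructed omnibus tests on the Stiefel manifold $V_{d,p}=\{x\in\R^{d\times p}:x'x=I_p\}$ from weighted distances between characteristic functions. Their test of uniformity has the kernel $\exp(2\tr(\Lambda x'y))$, where $\Lambda$ is a positive definite tuning matrix. For $p=1$ it is a Sobolev test in the sense of Gin\'e \cite{Gine}, and it performs well in their simulations on $S^2$ and $V_{3,2}$.

Several limitations of kernel tests are known. Tests with a fixed kernel miss the minimax separation rates over smoothness classes \cite{BLY,HSL}. For Euclidean data, power decreases with the dimension \cite{Reddi}, and Yan and Zhang \cite{YZ} show that it is trivial, up to sample sizes polynomial in the dimension, when a fixed number of moments agree. These results do not provide bounds on Stiefel manifolds that hold simultaneously for all tuning matrices and all kernel profiles.

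In this article, we prove such a bound for alternatives that favor one orientation of the frames. The simplest example is a sample of rotations, tested for uniformity on $V_{p,p}=O(p)$. Here all the determinants equal $1$, so the null hypothesis is visibly false. Nevertheless, as $p\to\infty$, the test of \cite{ER} with the best possible $\Lambda$ acquires power only at sample sizes of the order
\begin{equation}\label{eq:nstar}
n_p^*=e\sqrt2\,(2\pi p)^{1/4}\sqrt{p!}.
\end{equation}
For $p=20$, this expression is about $2\times10^{10}$. Replacing the exponential by any other function of $\tr(\Lambda x'y)$ gains at most a factor of order $p^{1/4}$, and the lower bound $\sqrt{p!}$ holds on every $V_{d,p}$. On the other hand, the general framework of \cite{ER} contains an omnibus test that recognizes a sample of rotations from six observations, for every $p\ge2$.

The lower bounds rest on a result about Haar orthogonal matrices $g$. Johansson \cite{J97} showed that $\tr g$ approaches normality exponentially fast. Courteaut and Johansson \cite{CJ} obtained a factorial rate, and Courteaut, Johansson and Lambert \cite{CJL} proved that on each component of $O(p)$ the rate is $(p!)^{-1/2}$ up to polynomial factors. These works use the eigenvalue distribution of $g$, which does not determine that of a general linear function $\tr(Ag)$ through the same formulas. For general $A$, Meckes \cite{M08} showed that the distance to normality is $O(1/p)$ and that this order is attained. We prove that the laws of $\tr(Ag)$ on the two components are still factorially close to \emph{each other}, for every $A$, and we find the sharp constant in chi-squared divergence. To our knowledge, this result and the resulting sample size bounds are new.

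The article is organized as follows. Section~\ref{sec:lower} states the lower bound on general Stiefel manifolds. Section~\ref{sec:group} gives the exact results for the orthogonal group. Section~\ref{sec:asy} presents the two distributional results on which these depend, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material that follows.

\paragraph{Notation.} We write $A'$, $\|A\|$ and $\|A\|_{\op}$ for the transpose, Frobenius norm and operator norm of $A$. The sphericity of a nonzero $p\times p$ matrix is
$$
\sph(A)=\frac{\det(A'A)}{(\tr(A'A)/p)^p}\in[0,1].
$$
The uniform distribution on $V_{d,p}$ is $P_0$, and $M=\binom n2$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Further, $I_0(2)=\sum_{j\ge0}(j!)^{-2}=2.279\ldots$ is a value of the modified Bessel function. The letters $c,C$ denote positive absolute constants that may change from line to line.

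\section{Orientation alternatives on Stiefel manifolds}\label{sec:lower}

Let $X_1,\ldots,X_n$, $n\ge2$, be a random sample on $V_{d,p}$ with empirical characteristic function $\varphi_n$, and let $\varphi_0$ be the characteristic function of $P_0$. For a probability density $w$ on $\R^{d\times p}$, the statistic of \cite{ER} is
\begin{equation}\label{eq:Dn}
D_n=\int_{\R^{d\times p}}|\varphi_n(t)-\varphi_0(t)|^2w(t)\dd t.
\end{equation}
If $w$ is invariant under left multiplication by $O(d)$, then expanding the square shows that $D_n$ is an increasing affine function of $\sum_{j<k}\widehat w(X_j-X_k)$, where $\widehat w$ is the Fourier transform of $w$.

For a Borel function $f:\R\to\R$ and a positive definite $p\times p$ matrix $\Lambda$, define
$$
T_{f,\Lambda}=\sum_{j<k}f\big(\tr(\Lambda X_j'X_k)\big).
$$
The uniformity test of \cite[Section 4.3]{ER} uses the Gaussian weight with covariance $2\Lambda\otimes I_d$. It rejects for large values of $T_{f,\Lambda}$ with $f(z)=f_G(z):=e^{2z}$. Other choices of $f$ cover all weights that depend only on $\tr(t\Lambda^{-1}t')$, as well as the energy statistic and the number of close pairs.

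An \emph{orientation alternative} is a distribution $P_\psi$ with density $1+\psi$ with respect to $P_0$, where
$$
|\psi|\le1,\qquad \psi(xh)=\det(h)\,\psi(x)\quad\text{for all }x\in V_{d,p},\ h\in O(p).
$$
For example, fix $u\in V_{d,p}$ and let $\psi(x)=\operatorname{sign}\det(u'x)$. Then $P_\psi$ is uniform on the frames that are positively oriented relative to $u$, and its total variation distance from $P_0$ is $1/2$.

\begin{theorem}\label{th:lower}
Let $p\to\infty$, let $d=d(p)\ge p$ be arbitrary, and suppose that $n=o(\sqrt{p!})$. Then
$$
\sup_{f,\Lambda,\psi}\ \sup_{y\in\R}\ \big|P_\psi(T_{f,\Lambda}>y)-P_0(T_{f,\Lambda}>y)\big|\longrightarrow0.
$$
\end{theorem}

Consequently, the power exceeds the size by $o(1)$ for every test whose rejection probability is a monotone function of $T_{f,\Lambda}$. This includes the sampling-based test of \cite[Section 6.1]{ER}, with any number of Monte Carlo replicates.

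\begin{remark}\rm
The obstruction is present on connected manifolds. On $V_{p+1,p}\simeq SO(p+1)$, let $x_*$ be the column that completes $x$ to a rotation. Then $\det(u'x)=u_*'x_*$, so in the example above $x_*$ is uniform on a hemisphere. Its mean has squared length of order $1/p$, and its second moment matrix is $I_{p+1}/(p+1)$. By Chebyshev's inequality, the Rayleigh test applied to these columns is consistent when $n/\sqrt p\to\infty$, without knowledge of $u$.
\end{remark}

\section{The orthogonal group}\label{sec:group}

In this section $d=p$, and $P_+$ is the uniform distribution on $SO(p)$, which is the orientation alternative with $\psi=\det$. Fix $\alpha\in(0,1)$ and define the power at level $\alpha$ by
$$
\beta_n(f,\Lambda)=\sup\big\{P_+(T_{f,\Lambda}>y):\ y\in\R,\ P_0(T_{f,\Lambda}>y)\le\alpha\big\}.
$$

\subsection{Gaussian weights}

\begin{theorem}\label{th:gauss}
Let $p\to\infty$ and $\tau\in(0,\infty)$.
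\begin{enumerate}
\item[(i)] Suppose that $n/n_p^*\to\tau$, with $n_p^*$ as in Eq.~\eqref{eq:nstar}. Then, uniformly over all positive definite $\Lambda$,
$$
\beta_n(f_G,\Lambda)=\Phi\Big(\tau\sqrt{\sph(\Lambda)}\;e^{-(t-\sqrt p)^2}-z_\alpha\Big)+o(1),\qquad t=\frac{2\|\Lambda\|}{\sqrt p}.
$$
In particular, $\sup_\Lambda\beta_n(f_G,\Lambda)\to\Phi(\tau-z_\alpha)$, and $\Lambda=\frac12\sqrt p\,I_p$ attains this limit.
\item[(ii)] If $\lambda>0$ is fixed and $n\sim\tau\,[2(e^{4\lambda^2}-1)]^{1/2}(2\lambda)^{-p}\,p!$, then $\beta_n(f_G,\lambda I_p)\to\Phi(\tau-z_\alpha)$.
\end{enumerate}
\end{theorem}

Thus optimal tuning reduces the required sample size to roughly its square root, and anisotropy brings no further gain.

\subsection{The power envelope}

The next result shows that the order $\sqrt{p!}$ in Theorem~\ref{th:lower} cannot be increased.

\begin{theorem}\label{th:envelope}
If $p\to\infty$ and $n/\sqrt{p!}\to\tau\in(0,\infty)$, then
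$$
\sup_{f,\Lambda}\beta_n(f,\Lambda)\longrightarrow\Phi\Big(\tau\sqrt{I_0(2)/2}-z_\alpha\Big).
$$
The limit is attained by $\Lambda=I_p$ and $f(z)=\E(\det g\mid\tr g=z)$, where $g\sim P_0$.
\end{theorem}

\subsection{A weight for which six observations suffice}

The factorial sample sizes are caused by the elliptical shape of the weight. They are not forced by the use of characteristic functions.

\begin{proposition}\label{prop:six}
For every $p\ge2$ there is an everywhere positive probability density $w$ on $\R^{p\times p}$, invariant under left and right multiplication by $O(p)$, with the following property. With $n=6$ and a suitable critical value, the test based on Eq.~\eqref{eq:Dn} has size at most $0.05$ and power at least $0.99$ against $P_+$.
\end{proposition}

Since this weight is positive, the associated test is consistent against all fixed alternatives \cite[Section 2]{ER}.

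\section{The asymptotic distribution of the test statistics}\label{sec:asy}

We first measure the information about orientation in a single summand of $T_{f,\Lambda}$. For $A\in\R^{p\times p}$ and $g$ uniform on $O(p)$, let
\begin{equation}\label{eq:chi}
\chi_p^2(A)=\E\big[\E(\det g\mid\tr(Ag))^2\big]=\sup_f\frac{\big(\E[\det(g)f(\tr(Ag))]\big)^2}{\E f(\tr(Ag))^2}.
\end{equation}
This is the chi-squared divergence of the law of $\tr(Ag)$ on $SO(p)$ from its law on $O(p)$.

\begin{theorem}\label{th:chi}
As $p\to\infty$,
$$
\sup_{A\ne0}\big|\,p!\,\chi_p^2(A)-I_0(2)\sph(A)\big|\longrightarrow0.
$$
Moreover, for large $p$, we have $p!\,\chi_p^2(A)\le1/p$ whenever $\sph(A)<\exp(-\log^2p)$.
\end{theorem}

To pass from one summand to the sum, we use an auxiliary comparison with independent variables. Let $X_1,\ldots,X_n$ be independent with common law $P$, let $\xi(x,y)$ be a symmetric measurable real function, and let $F$ be a distribution on $\R$. Consider the following conditions.
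\begin{itemize}
\item[(C.1)] For each $x$, the law of $\xi(x,X_1)$ has a density $1+\Delta_x$ with respect to $F$, where $|\Delta_x|\le1$ and $\|\Delta_x\|_{L^2(F)}\le\gamma$.
\item[(C.2)] For each bounded $h$ with $\int h\dd F=0$, the operator on $L^2(P)$ with kernel $h(\xi(x,y))$ has norm at most $\kappa\|h\|_{L^2(F)}$.
\end{itemize}

\begin{proposition}\label{prop:iid}
Consider a sequence of such models satisfying (C.1) and (C.2), with $\kappa\to0$ and $n\gamma\to0$. Let $S=\sum_{j<k}\xi(X_j,X_k)$, and let $S^*$ be a sum of $M$ independent variables with law $F$. Then $\sup_y|P(S\le y)-P(S^*\le y)|\to0$.
\end{proposition}

The proof combines Kolmogorov's truncation at quantiles \cite{Kol} with the martingale decomposition used by Hall \cite{Hall}. We verify (C.2) by the multiplicity argument familiar from quasirandom groups \cite{Gowers}.

\section{Discussion and outlook}\label{sec:disc}

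For the problem of distinguishing $SO(p)$ from $O(p)$, the results determine what each modification of the uniformity test can achieve as $p\to\infty$.
\begin{center}
\begin{tabular}{ll}
\hline
Statistic & Order of the required sample size\\
\hline
Gaussian weight, $\Lambda=\lambda I_p$ with $\lambda$ fixed & $(2\lambda)^{-p}\,p!$\\
Gaussian weight, best $\Lambda$ & $p^{1/4}\sqrt{p!}$\\
$T_{f,\Lambda}$, best $f$ and $\Lambda$ & $\sqrt{p!}$\\
$D_n$, best invariant weight & $1$\\
\hline
\end{tabular}
\end{center}
The weight in Proposition~\ref{prop:six} is tailored to this alternative. In practice, it is simpler to supplement the test with a check of the determinants on $O(p)$, or to retain the last column of data on $SO(p+1)$.

Our lower bounds do not cover Gaussian weights whose covariance is not of the form $2\Lambda\otimes I_d$, nor bootstrap critical values, which depend on the data. We also do not claim that Theorem~\ref{th:lower} is sharp when $d>p$.

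\appendix
\section*{Supplementary Material}

\section{Proof of Theorem \ref{th:chi}}

Throughout, $p$ is large. If $A$ is singular then $Ar=A$ for some reflection $r$, so $\chi_p^2(A)=0$. By the singular value decomposition and scaling, we may therefore assume that
$$
A=\operatorname{diag}(a_1,\ldots,a_p),\qquad a_1\ge\cdots\ge a_p>0,\qquad\textstyle\sum_ia_i^2=p.
$$
Set
$$
\vartheta=-\log\sph(A)=\textstyle\sum_i(a_i^2-1-\log a_i^2),\qquad b=p^{-1}\sum_ia_i^4.
$$
We call $A$ \emph{regular} if $a_1\le p^{2/5}$, and \emph{nearly spherical} if $\vartheta\le\log^2p$. Since $x-1-\log x\ge(x-1)^2/(2\max(x,1))$, a regular matrix satisfies
\begin{equation}\label{eq:b}
1\le b\le p^{4/5},\qquad b\le1+2p^{-1/5}\vartheta.
\end{equation}
Also, $\|A-I_p\|^2\le\vartheta$ because $\log a\le a-1$. Hence nearly spherical matrices are regular, with $a_1\le1+\log p$ and $b\to1$.

For $N\in\{p,p+2\}$ we pad $A$ with zeros to size $N\times N$ and write $Z=Z(g)=\tr(Ag)$ for $g\in O(N)$. Define the entire functions
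$$
G_N(\omega)=e^{-p\omega^2/2}\,\E_{O(N)}\,e^{\sqrt p\,\omega Z}.
$$

\subsection{Two identities}

The first identity belongs to Herz's theory of Bessel functions of matrix argument \cite{Herz}. We include a short proof.

\begin{lemma}\label{lem:herz}
For $\zeta\in\mathbb C$,
$$
\E_{O(p)}\big[\det(g)e^{\zeta Z}\big]=\frac{\det A}{p!}\,\zeta^pe^{\zeta^2/2}\,G_{p+2}(\zeta/\sqrt p).
$$
\end{lemma}

\begin{proof}
For $S\in\R^{p\times p}$ and $\widetilde S\in\R^{(p+2)\times p}$, invariance allows us to write
$$
\det(S)\,\E\big[\det(g)e^{\tr(S'g)}\big]=H_1(S'S),\qquad \E\,e^{\tr(\widetilde S'x)}=H_2(\widetilde S'\widetilde S),
$$
with $g$ uniform on $O(p)$ and $x$ uniform on $V_{p+2,p}$. Give $S$ and $\widetilde S$ independent $N(0,\Sigma)$ rows. A Gaussian shift and the multilinearity of the determinant yield
$$
\E H_1(S'S)=e^{\tr\Sigma/2}\,\E[\det(g)\det(S+g\Sigma)]=e^{\tr\Sigma/2}\det\Sigma.
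$$
Weighting the Wishart law of $S'S$ by $\det(S'S)/(p!\det\Sigma)$ gives the law of $\widetilde S'\widetilde S$. Hence
$$
\E[\det(S'S)H_2(S'S)]/p!=\det\Sigma\ \E H_2(\widetilde S'\widetilde S)=e^{\tr\Sigma/2}\det\Sigma.
$$
By uniqueness of Laplace transforms, $H_1(V)=\det(V)H_2(V)/p!$. Take $S=\zeta A$ with $\zeta$ real, and continue analytically.
\end{proof}

The second identity is a matrix version of the change of variables used for eigenvalue statistics in \cite{J97,CJ,CJL}. Let $g_s$ solve
$$
\dot g_s=A-g_sAg_s,\qquad g_0=g\in O(N).
$$
In the Frobenius metric on $O(N)$ this vector field is $2\nabla Z$. The function $Z$ is a Laplace eigenfunction with eigenvalue $-(N-1)/2$, the fact underlying \cite{M08}. Thus the field has divergence $-(N-1)Z$. On each component of $O(N)$, for bounded Borel $H$ and real $s$, it follows that
\begin{equation}\label{eq:flow}
\E H(g)=\E\Big[H(g_s)\exp\Big(-(N-1)\int_0^sZ(g_v)\dd v\Big)\Big].
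\end{equation}
The solution extends holomorphically to $|s|<1/(5a_1)$, where $\|g_s\|_{\op}\le2$. For $H=e^{\zeta Z}$, Eq.~\eqref{eq:flow} therefore holds throughout this disc.

Put $B=Ag$ and $W(g)=\tr B^2$. Along the flow, $\dot B=A^2-B^2$ and $\dot Z=p-W$. Let $W_j$ be the $j$th derivative of $W$ along the flow, so that
$$
W_1=2\tr(A^2B)-2\tr B^3,\qquad W_2=2\tr A^4-8\tr(A^2B^2)+6\tr B^4.
$$
H\"older's inequality for Schatten norms gives $|W_2(g_s)|\le Cpb$ and $|W_3(g_s)|\le Ca_1pb$ in the disc. It also shows that $Z$, $W$ and $W_1$ are Lipschitz on $O(N)$, with constants $\sqrt p$, $C\sqrt{pb}$ and $Ca_1\sqrt{pb}$. Their means are $0$, $p/N$ and $0$. The means agree on the two components, because a monomial of degree less than $N$ omits a row, whose sign may be changed.

We use the following concentration inequality \cite[Theorem 5.17]{M19}. On either component of $O(N)$, a $K$-Lipschitz function $H$ satisfies
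\begin{equation}\label{eq:conc}
P(|H-\E H|\ge y)\le2e^{-cNy^2/K^2},\qquad\text{and hence}\qquad\E e^{H-\E H}\le Ce^{CK^2/N}.
\end{equation}

\subsection{Transform estimates}

Set $R=\sqrt p\log p$ and $U=\sqrt p\log^4p$. We write $\varepsilon_p$ for any quantity that is $O(e^{-cp\log^4p})$.

\begin{lemma}\label{lem:transform}
Let $A$ be regular.
\begin{enumerate}
\item[(i)] If $|\omega|\le2\log^4p$, then $|G_N(\omega)|\le\exp(C+Cb|\omega|^4)$.
\item[(ii)] Along any sequence of nearly spherical matrices, $G_p(\omega)\to1$ and $G_{p+2}(\omega)\to e^{-\omega^2}$, locally uniformly in $\mathbb C$.
\item[(iii)] On each component of $O(p)$, we have $\int_{|u|\ge U}|\E e^{\mi uZ}|\dd u=\varepsilon_p$. In particular, $Z$ has a continuous density there.
\item[(iv)] The density $\rho$ of $Z$ on $O(p)$ satisfies
$$
\rho(z)\ge\frac{c}{1+|z|}\exp\Big(-\frac{z^2}2-\frac{Cbz^4}{p^2}\Big),\qquad|z|\le R.
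$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In Eq.~\eqref{eq:flow}, take $H=e^{\sqrt p\,\omega Z}$ and $s=\sqrt p\,\omega/(N-1)$, so that $a_1|s|\to0$. Integration by parts in $v$ gives
\begin{equation}\label{eq:G}
G_N(\omega)=\exp\Big(\frac{p(p-N+1)\omega^2}{2(N-1)}\Big)\,\E\exp\Big(-(N-1)\int_0^svW(g_v)\dd v\Big).
\end{equation}
The last exponent equals $-(N-1)(s^2W/2+s^3W_1/3)+O(b|\omega|^4)$. The real part of its first term has mean $O(|\omega|^2)$ and Lipschitz constant $O(|\omega|^2\sqrt{pb})$. Now apply Eq.~\eqref{eq:conc}.

(ii) Here $\|A-I_N\|\le2\log p$. The function $W-\tr g^2$ has mean $o(1)$ and Lipschitz constant $O(\log^2p)$, so it tends to zero in probability. By \cite{DS}, $\tr g^2$ converges in law to $N(1,2)$, and $\tr g^4$ is tight. Further, $W_1=O_P(\log p)$ by Eq.~\eqref{eq:conc}. Replacing $A$ by $I_N$ changes $W_2$ by $O(a_1^3\sqrt p\log p)$, so $W_2/p\to2$ in probability.

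Fix $\omega$ and expand $W(g_v)$ to second order. The last exponent in Eq.~\eqref{eq:G} becomes $-\omega^2W/2-\omega^4/4+o_P(1)$. Its exponential is bounded in $L^2$, by the argument for (i). The expectation therefore tends to
$$
e^{-\omega^2/2+\omega^4/4}\,e^{-\omega^4/4}=e^{-\omega^2/2}.
$$
This gives the stated limits. Convergence is locally uniform by (i) and Vitali's theorem.

(iii) Let $\Gamma=p-W$. For real $v$ we have $\Gamma(g_v)=\frac12\tr(\dot g_v'\dot g_v)\in[0,2p]$, and the equality extends to complex $v$. Since $\ddot g=-\dot gAg-gA\dot g$, Gronwall's inequality gives $\|\dot g_v-\dot g_0\|\le(e^{4a_1|v|}-1)\|\dot g_0\|$. Thus
$$
\Gamma(g_v)=(1+o(1))\Gamma(g)\qquad\text{uniformly in }g\text{ and }|v|\le p^{-1/2}.
$$
For $s=\mi p^{-1/2}$, it follows that $\operatorname{Im}Z(g_s)\ge\Gamma(g)/(2\sqrt p)$. As $sZ(g)$ is imaginary, the exponential factor in Eq.~\eqref{eq:flow} has modulus at most $e^{2p}$. Hence $|\E e^{\mi uZ}|\le e^{2p}\,\E e^{-|u|\Gamma/(2\sqrt p)}$. Integrating, and splitting according to whether $\Gamma\ge p/2$, we obtain
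$$
\int_{|u|\ge U}|\E e^{\mi uZ}|\dd u\le4\sqrt p\,e^{2p}\Big[e^{-p\log^4p/4}+\big(\E\Gamma^{-2}\big)^{1/2}P(W>p/2)^{1/2}\Big].
$$
By Eq.~\eqref{eq:conc}, $P(W>p/2)\le2e^{-cp^2/b}\le2e^{-cp^{6/5}}$. Moreover,
$$
\Gamma=\tfrac12\|Ag-g'A\|^2\ge\sum_{j=2}^6(a_1g_{1j}-a_jg_{j1})^2,\qquad a_1\ge1.
$$
The upper left $6\times6$ block $Y$ of $g$ has density proportional to $\det(I_6-Y'Y)^{(p-13)/2}$ on $\|Y\|_{\op}<1$ \cite[Lemma 2.1]{JM}, and this density is at most $p^C$. Since $|y|^{-4}$ is locally integrable in $\R^5$, we get $\E\Gamma^{-2}\le p^C$. This proves (iii).

(iv) By symmetry, let $z\ge0$. Since $Z$ is symmetric with variance $1$, Eq.~\eqref{eq:conc} shows that the event
$$
-3\le Z\le0,\qquad|W|\le C\sqrt b,\qquad|W_1|\le Ca_1\sqrt b
$$
has probability at least $1/4$. On this event, for $0\le v\le s_0:=2(z+4)/p$, Taylor's formula gives $|W(g_v)|\le\epsilon p$, where
$$
\epsilon=C\big(\sqrt b/p+b(z+1)^2/p^2\big)=o(1).
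$$
So $Z(g_v)$ increases with speed between $(1-\epsilon)p$ and $2p$. For $0<h<1$, it spends time at least $h/(2p)$ in $[z,z+h]$ before $s_0$. At all such times $s$,
$$
(p-1)\int_0^sZ(g_v)\dd v\le\frac{(z+h)^2}{2(1-\epsilon)}.
$$
Integrating Eq.~\eqref{eq:flow} over $s\in[0,s_0]$, with $H=1\{z\le Z\le z+h\}$, yields
$$
s_0\,P(z\le Z\le z+h)\ge\frac h{8p}\exp\Big(-\frac{(z+h)^2}{2(1-\epsilon)}\Big).
$$
Let $h\to0$ and use $\epsilon z^2\le C(1+bz^4/p^2)$.
\end{proof}

\subsection{Regular matrices}

Let $\rho+\delta$ be the density of $Z$ on $SO(p)$. Then $|\delta|\le\rho$ and $\chi_p^2(A)=\int\delta^2/\rho$. The Laplace transform of $\delta$ is given by Lemma~\ref{lem:herz}.

\begin{lemma}\label{lem:regular}
If $A$ is regular, then
\begin{equation}\label{eq:crude}
p!\int_{|z|>4\sqrt p}\frac{\delta^2}{\rho}\le e^{-p},\qquad p!\,\chi_p^2(A)\le p^Ce^{-\vartheta/2}+2e^{-p}.
\end{equation}
Along any sequence of nearly spherical matrices,
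\begin{equation}\label{eq:fine}
\sup_{|z|\le9\sqrt p}\Big|\frac{\rho}{\phi}-1\Big|\to0,\qquad\sup_{|z|\le4\sqrt p}\frac{|\delta|}{\rho}\to0,\qquad p!\,\chi_p^2(A)-I_0(2)e^{-\vartheta}\to0.
\end{equation}
\end{lemma}

\begin{proof}
For an entire function $H$ with $|H(\omega)|\le\exp(p^{9/10})$ on $|\omega|\le2\log^4p$, define
$$
J[H](z)=\frac1{2\pi\mi}\int_{-\mi U}^{\mi U}\zeta^pe^{\zeta^2/2-\zeta z}H(\zeta/\sqrt p)\dd\zeta,\qquad|z|\le R.
$$
By Lemma~\ref{lem:transform}(i), $G_{p+2}$ is such a function. Fourier inversion, Lemma~\ref{lem:herz} and Lemma~\ref{lem:transform}(iii) give
\begin{equation}\label{eq:delta}
\delta(z)=\frac{e^{-\vartheta/2}}{p!}J[G_{p+2}](z)+\varepsilon_p.
\end{equation}
Move the contour to $\operatorname{Re}\zeta=z/2$. The horizontal segments contribute $\varepsilon_p$. On the vertical segment, with $\omega=\zeta/\sqrt p$,
$$
\big|\zeta^pe^{\zeta^2/2-\zeta z}\big|=e^{-z^2/4}|\zeta|^pe^{-|\zeta|^2/2}\le\sqrt{p!}\,e^{-z^2/4}\exp\Big(-\frac p2\big(|\omega|^2-1-\log|\omega|^2\big)\Big).
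$$
The last factor is at most $1$, and it is at most $e^{-p|\omega|^2/5}$ when $|\omega|\ge2$. Since $p|\omega|^2\ge z^2/4$,
\begin{equation}\label{eq:J}
|J[H](z)|\le p\sqrt{p!}\,e^{-z^2/4}\Big(1_{\{|z|\le4\sqrt p\}}\max_{|\omega|\le2}|H|+e^{-\max(16p,z^2)/24}\Big)+\varepsilon_p.
\end{equation}
Combining this with Lemma~\ref{lem:transform}(i) and (iv), we find
$$
p!\,\frac{\delta^2}{\rho}\le\varepsilon_p+
\begin{cases}
p^Ce^{Cb-\vartheta},&|z|\le4\sqrt p,\\
p^Ce^{-z^2/13},&4\sqrt p<|z|\le R.
\end{cases}
$$
Also, $\int_{|z|>R}\delta^2/\rho\le P(|Z|>R)\le2e^{-cp\log^2p}$. By Eq.~\eqref{eq:b}, $Cb\le C+\vartheta/2$, and Eq.~\eqref{eq:crude} follows.

Now let $A$ be nearly spherical. Invert the transform of $\rho$ in the same way, moving the contour to $\operatorname{Re}\zeta=z$. This gives
$$
\rho(z)=\phi(z)\int_{-U}^UG_p\Big(\frac{z+\mi u}{\sqrt p}\Big)\phi(u)\dd u+\varepsilon_p.
$$
For $|z|\le9\sqrt p$ the factor $G_p$ is bounded by $Ce^{u^2/4}$. Dominated convergence and Lemma~\ref{lem:transform}(ii) prove the first limit in Eq.~\eqref{eq:fine}. The second follows because Eqs.~\eqref{eq:delta} and \eqref{eq:J} then give $|\delta|/\rho\le Cpe^{4p}/\sqrt{p!}$ for $|z|\le4\sqrt p$.

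For the third, write $G_{p+2}(\omega)=\sum_kq_k\omega^k$. By Cauchy's estimates $|q_k|\le C8^{-k}$, and each $q_k$ tends to the corresponding coefficient of $e^{-\omega^2}$. Let $m=\lfloor\log^2p\rfloor$. The remainder $\sum_{k>m}q_k\omega^k$ satisfies the growth condition imposed on $H$ and is $O(4^{-m})$ on $|\omega|\le2$. For $k\le m$, extending the integral to the whole imaginary axis gives
$$
J[\omega^k]=p^{-k/2}\mathrm{He}_{p+k}\,\phi+\varepsilon_p,
$$
where $\mathrm{He}_j$ is the monic Hermite polynomial. Applying Eq.~\eqref{eq:J} to the remainder, we obtain, for $|z|\le4\sqrt p$,
$$
\delta(z)=\frac{e^{-\vartheta/2}}{p!}Q(z)\phi(z)+O\Big(\frac{p^{-9}e^{-z^2/4}}{\sqrt{p!}}\Big),\qquad Q=\sum_{k\le m}q_kp^{-k/2}\mathrm{He}_{p+k}.
$$
By orthogonality,
$$
\frac1{p!}\int Q^2\phi=\sum_{k\le m}q_k^2\frac{(p+k)!}{p!\,p^k}\longrightarrow\sum_{j\ge0}\frac1{(j!)^2}=I_0(2).
$$
Gaussian hypercontractivity gives $(\int Q^4\phi)^{1/2}\le3^{p+m}\int Q^2\phi$. By the Cauchy--Schwarz inequality, the region $|z|>4\sqrt p$ thus carries a fraction $O(3^{p+m}e^{-4p})=o(1)$ of $\int Q^2\phi$. The third limit now follows from the first limit and the tail bound in Eq.~\eqref{eq:crude}.
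\end{proof}

\subsection{Reduction to regular matrices}

Lemma~\ref{lem:regular} proves both assertions of Theorem~\ref{th:chi} for regular $A$. If $A$ is not regular then $\vartheta>\log^2p$, so it remains to show that $p!\,\chi_p^2(A)\le1/p$ in this case.

Let $k=\lfloor p^{1/4}\rfloor$, $m=p-k$ and $V\in V_{p,m}$. If $h$ is uniform on $O(m)$ and independent of $g$, then $g(VhV'+I_p-VV')$ is uniform on $O(p)$. Substitute this matrix in Eq.~\eqref{eq:chi}, integrate over $h$ first, and apply the Cauchy--Schwarz inequality. The result is
\begin{equation}\label{eq:compress}
\chi_p^2(A)\le\E\,\chi_m^2(\widetilde A),\qquad\widetilde A=V'AgV.
\end{equation}

By the theorem of Fan and Pall \cite{FP}, any nonincreasing sequence $y_1,\ldots,y_m$ with $a_{i+k}^2\le y_i\le a_i^2$ is the spectrum of $V'A^2V$ for some $V$. Take $y_i=\min(a_i^2,y)$ with $a_{k+1}^2\le y\le a_1^2$. The ratio $\sum_iy_i/y$ is at least $k+1$ at the left endpoint. At the right endpoint it is at most $p/a_1^2<p^{1/5}<k$. Choose $y$ so that the ratio equals $k$. After rescaling $A$, we then have
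$$
\|V'A\|_{\op}=1,\qquad\|V'A\|^2=k.
$$
Consequently $\|\widetilde A\|_{\op}\le1$ and $\|\widetilde A\|^2\le k$. Let $v$ be a top left singular vector of $V'A$. The functions $\|\widetilde A\|$ and $\|v'\widetilde A\|$ are $1$-Lipschitz in $g$, with second moments $km/p$ and $m/p$. By Eq.~\eqref{eq:conc},
$$
P(\|\widetilde A\|^2<k/4)\le2e^{-cpk},\qquad P(\|\widetilde A\|_{\op}<1/2)\le2e^{-cp}.
$$
Outside the first event, $m\|\widetilde A\|_{\op}^2/\|\widetilde A\|^2\le4m/k\le m^{4/5}$. So $\widetilde A$ is singular or, after normalization, regular in dimension $m$. Outside both events, the same ratio is at least $m/(4k)$, whence $\vartheta(\widetilde A)\ge p^{2/3}$. Since $p!/m!\le p^k$, Eqs.~\eqref{eq:crude} and \eqref{eq:compress} give
$$
p!\,\chi_p^2(A)\le p^{k+C}\big(e^{-p^{2/3}/2}+e^{-cp}\big)+2\,p!\,e^{-cpk}\le1/p.
$$
This completes the proof. \qed

\section{Proof of Proposition \ref{prop:iid}}

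We use Esseen's inequality \cite{Esseen}. If $S^*$ is a sum of $M$ independent copies of $\xi_1$, and $\xi_2$ is another independent copy, then for $L>0$,
\begin{equation}\label{eq:esseen}
\sup_yP(y\le S^*\le y+L)\le CL\big(M\,\E\min\{(\xi_1-\xi_2)^2,L^2\}\big)^{-1/2}.
\end{equation}
Write $\xi_{jk}=\xi(X_j,X_k)$. Passing to subsequences, we may assume that $n$ is constant or that $n\to\infty$.

\paragraph{Constant $n$.} For Borel sets $E_{jk}$, the probability that $\xi_{jk}\in E_{jk}$ for all $j<k$ differs from $\prod F(E_{jk})$ by at most $M\kappa$. To see this, replace the indicators by the constants $F(E_{jk})$ one at a time. Given all observations except $X_j$ and $X_k$, the other factors form a product of a function of $X_j$ and a function of $X_k$, both bounded by $1$, so (C.2) applies.

Now round each coordinate up, or down, to the grid formed by $\pm\infty$ and the quantiles of $F$ of orders $i/m$, $0<i<m$. This places the set $\{\sum x_{jk}\le y\}$ between two disjoint unions of at most $(2m)^M$ boxes, whose $F^{\otimes M}$-measures differ by at most $M/m$. The Kolmogorov distance is therefore at most $M/m+(2m)^MM\kappa$. Let $\kappa\to0$ and then $m\to\infty$.

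\paragraph{The case $n\to\infty$.} Fix $\epsilon\in(0,1)$, and put $K=\epsilon^{-8}$ and $q=K/M$. Let $I$ be the closed interval between the $q$- and $(1-q)$-quantiles of $F$, and let $\ell$ be its length. Values outside $I$ are called \emph{rare}; they have $F$-measure at most $2q$. After translating $\xi$ and $F$, we may assume that $h(x)=x1_I(x)$ has $F$-mean zero, so that $|h|\le\ell$. Set
$$
v=\int h^2\dd F,\qquad\sigma^2=Mv+K\ell^2,\qquad L=\epsilon\sigma,
$$
and note that $\ell\le\epsilon^4\sigma$. Suppose first that $\sigma>0$.

The expectation in Eq.~\eqref{eq:esseen} is at least $v$, by restricting to $\xi_1,\xi_2\in I$. It is also at least $q\ell^2/8$, since a median of $F$ is at distance at least $\ell/2$ from one end of $I$. Hence $S^*$ gives mass at most $C\epsilon$ to any interval of length $L$. It therefore suffices to show that
$$
|\E u(S)-\E u(S^*)|\le C\epsilon+o(1),
$$
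uniformly over smooth $u:\R\to[0,1]$ with $|u^{(i)}|\le CL^{-i}$ for $i\le3$.

Let $Y_k=\sum_{j<k}\xi_{jk}$, and let $Y_k^*$ be the corresponding blocks of $S^*$, independent of the sample. Then
$$
\E u(S)-\E u(S^*)=\sum_k\E[u_k(Y_k)-u_k(Y_k^*)],
$$
where $u_k(y)$ is the conditional expectation of $u(\sum_{i<k}Y_i+y+\sum_{i>k}Y_i^*)$ given $X_1,\ldots,X_{k-1}$. Let $B=\sum_{j<k}h(\xi_{jk})$, and let $\nu$ be the number of rare $\xi_{jk}$ with $j<k$. Considering $\nu=0$, $\nu=1$ and $\nu\ge2$ separately, we have
\begin{align}\label{eq:taylor}
u_k(Y_k)={}&u_k(0)+\sum_{j<k}[u_k(\xi_{jk})-u_k(0)]1\{\xi_{jk}\notin I\}+u_k'(0)B+\tfrac12u_k''(0)B^2\nonumber\\
&+O\big(\nu(\nu-1)+\nu|B|/L+|B|^3/L^3\big).
\end{align}
The same expansion holds for $Y_k^*$.

Given $X_k$, the $\xi_{jk}$ with $j<k$ are independent. Their law is at most $2F$, and $h(\xi_{jk})$ has mean at most $\gamma\sqrt v$ in absolute value. Using $n\gamma\le1$ and Rosenthal's inequality, we obtain
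$$
\E\nu(\nu-1)\le C(nq)^2,\qquad\E\nu|B|\le Cnq\sqrt{nv},\qquad\E|B|^3\le C\big((nv)^{3/2}+n\ell v\big).
$$
These bounds also hold for $Y_k^*$. Summed over $k$, the remainders therefore contribute at most
$$
C\Big(\frac{K^2}n+\frac K{\epsilon\sqrt n}+\frac1{\epsilon^3\sqrt n}+\frac{\ell\sigma^2}{L^3}\Big)\le C\epsilon+o(1).
$$

For the main terms in Eq.~\eqref{eq:taylor}, condition on $X_1,\ldots,X_{k-1}$. By (C.1), the rare terms, the linear terms and the diagonal terms of $B^2$ differ in expectation from their independent counterparts by a total of at most
$$
Cn^2\gamma\big(\sqrt q+\sqrt v/L+\ell\sqrt v/L^2\big)\le C\epsilon^{-4}n\gamma=o(1).
$$
The off-diagonal terms of $B^2$ have mean zero in the independent model. In the original model their conditional mean is $\sum_{i,j<k,\,i\ne j}H(X_i,X_j)$. Here $H$ is the kernel of $\mathcal T^2$, and $\mathcal T$ is the operator with kernel $h(\xi(x,y))$. Conditions (C.1) and (C.2) give
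$$
\|H\|_2\le\sqrt2\,\kappa v,\qquad\|\mathcal T^21\|_2\le\kappa\gamma v,\qquad\E H(X_1,X_2)=\|\mathcal T1\|_2^2\le\gamma^2v.
$$
By the variance formula for U-statistics, the sum has $L^2$-norm at most $Cnv(\kappa+n\gamma^2)$. These terms thus contribute at most $C\epsilon^{-2}(\kappa+n\gamma^2)=o(1)$ in total.

If $\sigma=0$ then $B=0$. In that case, the same argument applies with $u$ the indicator of a half-line and all derivative terms omitted. Since $\epsilon$ is arbitrary, the proof is complete. \qed

\section{Proofs for Sections \ref{sec:lower} and \ref{sec:group}}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Take any sequence of triples $(f,\Lambda,\psi)$. Let $\xi(x,y)=f(\tr(\Lambda x'y))$, and let $F$ be the law of $\xi(x,Y)$ for $Y\sim P_0$, which does not depend on $x$. By Theorem~\ref{th:chi},
$$
\gamma_p:=\sup_A\chi_p(A)=O(1/\sqrt{p!}).
$$
Under $P_\psi$ we have $\Delta_x=\E(\psi(Y)\mid\xi(x,Y))$, so $|\Delta_x|\le1$. Replace $Y$ by $Yg$, with $g$ independent and uniform on $O(p)$. Integrating over $g$ first and using Eq.~\eqref{eq:chi}, we find for bounded $h$ that
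$$
\big|\E[\psi(Y)h(\xi(x,Y))]\big|=\big|\E\big[\psi(Y)\det(g)\,(h\circ f)(\tr(\Lambda x'Yg))\big]\big|\le\gamma_p\|h\|_{L^2(F)}.
$$
Thus (C.1) holds with $\gamma=\gamma_p$. Under $P_0$ it holds with $\gamma=0$.

Now let $\int h\dd F=0$. On $L^2(P_0)$, the symmetric operator with kernel $h(\xi(x,y))$ has Hilbert--Schmidt norm $\|h\|_{L^2(F)}$ and commutes with $SO(d)$. For $d\ge5$, every nontrivial representation of $SO(d)$ has dimension at least $d$. An eigenvalue whose eigenspace carries a nontrivial action therefore has modulus at most $d^{-1/2}\|h\|_{L^2(F)}$.

The $SO(d)$-invariant functions are spanned by $1$ and, if $d=p$, by $\det$. Their eigenvalues are $0$ and $\E[\det(g)(h\circ f)(\tr(\Lambda g))]$, and the latter has modulus at most $\gamma_p\|h\|_{L^2(F)}$. Passing to $P_\psi\le2P_0$ at most doubles the operator norm. So (C.2) holds with $\kappa=2\max(d^{-1/2},\gamma_p)$.

By Proposition~\ref{prop:iid}, the laws of $T_{f,\Lambda}$ under $P_0$ and $P_\psi$ both approach that of the same sum $S^*$.
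\end{proof}

For $d=p$, the same multiplicity argument applies on the sample space $SO(p)$, with $F$ the law of a summand under $P_+$, $\gamma=0$ and $\kappa=p^{-1/2}$. Hence, \emph{for arbitrary $n$} and under both hypotheses, we may replace $T_{f,\Lambda}$ by a sum of $M$ independent copies of one summand, at a cost $o(1)$ in Kolmogorov distance.

In the next two proofs we take an arbitrary sequence of matrices $\Lambda$, which we may assume diagonal. We write $2\Lambda=tA$ with $\|A\|^2=p$, and let $Z_1,\ldots,Z_M$ be independent copies of $Z=\tr(Ag)$. Suppose that $M=O(\sqrt p\,p!)$ and that $A$ is not nearly spherical. Then $M\chi_p^2(A)\to0$ by Theorem~\ref{th:chi}, so the two laws of $(Z_1,\ldots,Z_M)$ merge in total variation and the power exceeds the size by $o(1)$. Since also $\sph(A)\to0$, this agrees with the assertions of both theorems. \emph{We may therefore assume that $A$ is nearly spherical.}

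\begin{proof}[Proof of Theorem \ref{th:gauss}]
The sum $\sum_je^{tZ_j}$ has a continuous law, so size $\alpha-o(1)$ is attainable. In part (i), $M\sim\tau^2e^2\sqrt{2\pi p}\,p!$.

\emph{Case 1: $t\le10\sqrt p$.} By Lemma~\ref{lem:transform}(ii), $m(s):=\E_0e^{sZ}\sim e^{s^2/2}$ uniformly for $|s|\le40\sqrt p$. Put $\sigma_t^2=m(2t)-m(t)^2$ and $Y=(e^{tZ}-m(t))/\sigma_t$. Since $Z$ is symmetric with variance $1$, we have $\sigma_t\ge\E_0[Z\sinh(tZ)]\ge t$. Together with $|e^{tZ}-1|\le tpe^{t|Z|}$, this gives $\E_0Y^4\le e^{Cp}$. It follows that
$$
\E_+Y^4\le2e^{Cp},\qquad|\E_+Y|\le\gamma_p\to0,\qquad|\E_+Y^2-1|\le\gamma_pe^{Cp}\to0.
$$
As $M\ge p!$ for large $p$, Lyapunov's condition holds under both hypotheses. The power is therefore $\Phi(\mu-z_\alpha)+o(1)$, where, by Lemma~\ref{lem:herz},
\begin{equation}\label{eq:mu}
\mu=\sqrt M\,\E_+Y=\frac{\sqrt M\det A}{p!}\cdot\frac{t^pe^{t^2/2}G_{p+2}(t/\sqrt p)}{\sigma_t}.
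\end{equation}
If $t\le\log p$, then $\mu\to0$ because $\sigma_t\ge t$. Otherwise $\sigma_t\sim e^{t^2}$. With $x=t-\sqrt p$, Stirling's formula then gives
$$
\mu\sim\tau\det(A)\,e^{1-t^2/p}\exp\Big(p\log\Big(1+\frac x{\sqrt p}\Big)-x\sqrt p-\frac{x^2}2\Big).
$$
The last factor is at most $e^{-x^2/2}$, and it equals $e^{-x^2}+o(1)$ for bounded $x$. Thus $\mu=\tau\sqrt{\sph(\Lambda)}\,e^{-x^2}+o(1)$, as required.

In part (ii) we also have $M\ge p!$ for large $p$, so Eq.~\eqref{eq:mu} applies with $A=I_p$ and $t=2\lambda$. It gives $\mu\sim nt^p/\big(p!\,[2(e^{t^2}-1)]^{1/2}\big)\to\tau$, which proves (ii).

\emph{Case 2: $t>10\sqrt p$.} We must show that the power tends to $\alpha$. Split the sum as $S_1+S_2$, where $S_1$ collects the terms with $Z_j\le4\sqrt p$. By Eq.~\eqref{eq:crude} and the Cauchy--Schwarz inequality, the two laws of $e^{tZ}1\{Z>4\sqrt p\}$ have chi-squared divergence at most $2e^{-p}/p!=o(1/M)$. Hence the two laws of $S_2$ merge in total variation.

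Let $L=p\sqrt Me^{4t\sqrt p}$. Under either hypothesis, $S_1-\E_0S_1$ has $L^2$-norm at most
$$
e^{4t\sqrt p}\big(\sqrt M+M\gamma_p\big)=o(L).
$$
By Eq.~\eqref{eq:fine}, $P_0(Z>8\sqrt p)\ge e^{-33p}$. So, under $P_0$, two independent summands of $S_2$ differ by at least $e^{8t\sqrt p}$ with probability at least $e^{-33p}$. Eq.~\eqref{eq:esseen} now yields
$$
\sup_yP_0(y\le S_2\le y+L)\le Ce^{17p}\big(M^{-1/2}+pe^{-4t\sqrt p}\big)\longrightarrow0.
$$
Therefore both laws of $S_1+S_2$ approach the null law of $\E_0S_1+S_2$ in Kolmogorov distance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:envelope}]
By Theorem~\ref{th:chi}, we may pass to a subsequence along which $M\chi_p^2(A)\to\mu^2\le\tau^2I_0(2)/2$, with $\mu\ge0$. Equality holds for $A=I_p$. Put $\Delta=\delta/\rho$. By Eqs.~\eqref{eq:crude} and \eqref{eq:fine}, the centered array $\Delta(Z_j)$ satisfies $M\,\E_0[\Delta^2;|\Delta|>\epsilon]\to0$ for every $\epsilon>0$. Hence, under the null hypothesis, $\sum_j\Delta(Z_j)$ converges in law to $N(0,\mu^2)$, and the log-likelihood ratio satisfies
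$$
\sum_j\log(1+\Delta(Z_j))=\sum_j\Delta(Z_j)-\mu^2/2+o_P(1).
$$
By the Neyman--Pearson lemma and Le Cam's third lemma, every test based on $Z_1,\ldots,Z_M$ with asymptotic level $\alpha$ has limiting power at most $\Phi(\mu-z_\alpha)$. For $A=I_p$, rejecting for large $\sum_j\Delta(Z_j)$ attains this bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:six}]
For $x,y\in O(p)$ we have $\|x-y\|_{\op}\le2$, with equality exactly when $-1$ is an eigenvalue of $x'y$. This always occurs if $\det x\ne\det y$. If the determinants agree, it has probability zero, because $\det(I_p+g)$ is a nonzero analytic function on the connected manifold $SO(p)$. Choose $r<2$ with $P_+(\|X_1-X_2\|_{\op}>r)\le10^{-4}$.

Let $k_0$ be a smooth function on $\R^{p\times p}$ that equals $1$ for $\|z\|_{\op}\le r$ and $0$ for $\|z\|_{\op}\ge2$. By averaging, we may take it invariant under left and right multiplication by $O(p)$. For $0<\epsilon\le1$, set
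$$
k_\epsilon(z)=k_0(z)+K\epsilon^{-p^2}e^{-\|z\|/\epsilon}.
$$
The Fourier transform of the second term is $Kc_p(1+\epsilon^2\|t\|^2)^{-(p^2+1)/2}$ with $c_p>0$, while that of $k_0$ is real and rapidly decreasing. We can therefore fix $K$, independently of $\epsilon$, so that $k_\epsilon$ has a positive, integrable Fourier transform. Then $k_\epsilon/k_\epsilon(0)=\widehat w$ for a positive invariant probability density $w$, and $D_6$ is an increasing affine function of $\sum_{i<j\le6}k_\epsilon(X_i-X_j)$.

As $\epsilon\to0$, this sum converges almost surely to $\sum_{i<j\le6}k_0(X_i-X_j)$. Under either hypothesis, outside an event of probability at most $0.0015$, the limit is the number of pairs with equal determinants. That number is $15$ with probability $1/32$ under $P_0$, and with probability $1$ under $P_+$. For small $\epsilon$, rejecting when the sum exceeds $14.5$ thus gives size below $0.05$ and power above $0.99$.
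\end{proof}

\end{document}
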